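\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\Bv}{\mathbf{B}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rel}[1]{\langle #1\rangle}

\title{\bf Structural Small-Time Global Controllability of Nonhomogeneous Polysystems Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study structural controllability of polynomial systems, or polysystems, that have both linear and quadratic terms. Controllability is meant in the strong sense: any state can be steered to any other in arbitrarily short time. Lin's graph test decides the structural question for linear systems, and hypergraph tests have been developed for homogeneous systems of odd degree. We prove that no algorithm decides it for nonhomogeneous systems of degree two, even with one input. From a Diophantine equation we construct a directed hypergraph that is strongly controllable for every choice of nonzero weights if the equation is solvable, and for no choice of weights otherwise. We also show that strong controllability need not be generic. For every recursively enumerable set $D$ of positive integers, there is a hypergraph whose realizations with nonzero weights are strongly controllable exactly when a cross-ratio of four weights lies in $D$.
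\end{abstract}

\section{Introduction}

This article concerns the system
\begin{equation}\label{eq: system}
    \dot{\xv}=\fv(\xv)+\Bv\uv,
\end{equation}
with state $\xv\in\R^n$, a polynomial vector field $\fv$ that vanishes at the origin, a constant matrix $\Bv$, and an unconstrained piecewise continuous input $\uv$. Let $\A_T(\xv)$ be the set of states reachable from $\xv$ in time at most $T$. The system is \emph{strongly controllable} if $\A_T(\xv)=\R^n$ for all $\xv$ and all $T>0$. We call it \emph{reachable in bounded time} if it has the weaker property that $\A_T(0)=\R^n$ for some $T$. The structural problem asks what can be said when we know which monomials occur in \eqref{eq: system} but not their coefficients. We need only the following simple patterns.

\begin{defn}[Hypergraphs and Realizations]\label{def: hypergraph}
    A directed hypergraph $\h$ has finitely many vertices, identified with the state variables. Some vertices are drivers. Every other vertex $x$ has a nonempty list of distinct tails, written $x\leftarrow m_1,\dots,m_k$. A tail is a set of one or two vertices other than $x$, and is identified with their product. A realization of $\h$ is a system with equations
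    \[
        \dot x=a_1m_1+\dots+a_km_k,\qquad\qquad \dot d=b\,u_d\quad\text{for each driver }d,
    \]
    whose real weights are chosen independently in each equation. It is full if no weight is zero. The hypergraph is structurally controllable if some realization is strongly controllable.
\end{defn}

Drivers are \emph{accessible}, and so, recursively, is any vertex that has a tail made of accessible vertices. A \emph{dilation} is a set of nondriver vertices with fewer distinct tails than members. In the linear case these two notions settle the problem.

\begin{thm}[\citealp{lin,shields}]\label{thm: lin}
    If all tails have size one, then $\h$ is structurally controllable if and only if it has no inaccessible vertex and no dilation. In that case almost every realization is strongly controllable.
\end{thm}

Recent work seeks a version of Theorem~\ref{thm: lin} for polysystems. For homogeneous $\fv$ of odd degree, strong controllability is a rank condition \citep{jk,chen}. \citet{pickard} formulated the structural problem for that class and put forward accessibility and absence of dilations as its answer. \citet{pmyc} prove that these conditions are necessary, and that they are sufficient when they hold in a spanning subhypergraph with at most $n+1$ hyperedges. For nonhomogeneous $\fv$ of odd degree, \citet{delabays} obtain a sufficient condition from the terms of top degree, and they point out that it is not necessary. These results leave open the first case beyond graphs, in which pairwise and three-body interactions occur together.

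Our main result is that this case admits no effective characterization.

\begin{thm}\label{thm: main}
    There is an algorithm that turns any polynomial $P\in\Z[a_1,\dots,a_d]$ into a hypergraph $\h_P$ with one driver, tails of sizes one and two, no inaccessible vertex and no dilation, such that:
    \begin{itemize}
        \item if $P$ has an integer zero, then every full realization of $\h_P$ is strongly controllable;
        \item if $P$ has no integer zero, then no realization of $\h_P$, full or not, is reachable in bounded time.
    \end{itemize}
    In particular, structural controllability is undecidable for nonhomogeneous polysystems of degree two with one input.
\end{thm}

Because the two alternatives are so far apart, it does not matter whether one asks for controllability of some, almost all, or all full realizations. The genericity statement of Theorem~\ref{thm: lin} also fails.

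\begin{thm}\label{thm: universal}
    Let $D$ be a recursively enumerable set of positive integers. There is a hypergraph with one driver, tails of sizes one and two, and four distinguished weights $\alpha_0,\beta_0,\alpha_1,\beta_1$, such that a full realization is strongly controllable if and only if
    \[
        \rho=\frac{\alpha_0\beta_1}{\alpha_1\beta_0}\in D.
    \]
\end{thm}

For example, there is a hypergraph whose full realizations are strongly controllable exactly when $\rho$ is prime.

For systems with given coefficients, NP-hardness of nonlinear controllability goes back to \citet{sontag} and \citet{kawski}; see also \citet{bt}. The additional difficulty here is that we cannot choose any coefficient, or even its sign. Several ingredients have precedents. Sines were used to detect integers by \citet{richardson}, and the polynomial solutions of Pell's equation, which are Chebyshev polynomials, by \citet{denef}. Undecidable problems about differential equations appear in \citet{dl}. The competition between a signed quadratic term and a cubic term is familiar from local controllability \citep{sussmann,bm}. Theorem~\ref{thm: universal} is a universality theorem in the spirit of \citet{mnev}.

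The article is organized as follows. Section~\ref{sec: relations} encodes $P$ by polynomial and differential relations whose solvability does not depend on their nonzero coefficients. Section~\ref{sec: hypergraphs} turns these relations into a hypergraph, and shows how to exclude zero weights and how to merge inputs. Section~\ref{sec: main} proves Theorems~\ref{thm: main} and~\ref{thm: universal}. Section~\ref{sec: tests} draws the consequences for controllability tests and states what remains open.

\section{Polynomial Relations}\label{sec: relations}

We start from the Davis--Putnam--Robinson--Matiyasevich theorem.

\begin{thm}[\citealp{matiyasevich}; see \citealp{davis}]\label{thm: dprm}
    Every recursively enumerable set of integers is the set of first coordinates of the integer zeros of some integer polynomial. The set of integer polynomials without an integer zero is not recursively enumerable.
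\end{thm}

\subsection{Diophantine Preliminaries}

Our integers will be frequencies of oscillators, and two kinds of conditions on frequencies are easy to test. Let $n_0=1,n_1,\dots,n_J$ be positive integers. A \emph{step} is a condition $|n_i-n_j|=1$. A \emph{balance} is a condition
\[
    \sum_{i\in L}n_i^2=\sum_{j\in L'}n_j^2,
\]
where $L,L'$ are nonempty lists of at most $50$ indices, with repetitions allowed.

\begin{lemma}\label{lem: normal form}
    From $P$ one can compute a finite system of steps and balances with the following property. The values of $n_1^2-n_2^2$ on its solutions are exactly the numbers $6a_1+3$, where $(a_1,\dots,a_d)$ is an integer zero of $P$.
\end{lemma}

\begin{proof}
    By adding integer unknowns and using $2ab=(a+b)^2-a^2-b^2$, replace $P=0$ by a system of equations of the forms $a=1$, $a+b=c$ and $a^2=b$. For each unknown $a$, introduce positive integers $k,l,k',l'$ subject to
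    \[
        |k-l|=1,\qquad |k'-l'|=1,\qquad 5(k^2-l^2)=3(k'^2-l'^2).
    \]
    Then $x_a=k^2-l^2$ is an odd multiple of $3$, so $x_a=6a+3$ defines an integer $a$. Every integer arises in this way. Indeed, an odd $x$ with $|x|\ge3$ equals $k^2-l^2$ for $k=|x+1|/2$ and $l=|x-1|/2$, and we apply this to $6a+3$ and $10a+5$.

    The three forms of equations become
    \[
        x_a=9,\qquad x_a+x_b=x_c+3,\qquad x_a^2+27=6x_a+6x_b.
    \]
    Substitute $x_a=k^2-l^2$, $x_a^2=2k^2+2l^2-1$ and $1=n_0^2$, and move negative terms to the other side. Each equation is then a balance. Finally, let $n_1,n_2$ be the integers $k,l$ that belong to $a_1$.
\end{proof}

\subsection{Relations with Unknown Coefficients}

\begin{defn}[Scheme]
    A scheme consists of a variable $q$, finitely many unknowns $\xi,\eta,\dots$, and finitely many relations of the forms
    \[
        \alpha\,d\xi=0,\qquad \alpha\,d\xi+\beta\,\eta\,dq=0,\qquad \alpha_1m_1+\dots+\alpha_km_k=0,
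    \]
    where the $m_j$ are distinct squarefree monomials of degree one or two in $q$ and the unknowns. The coefficients are arbitrary nonzero reals and are not part of the scheme. We therefore write the relations as $\rel{d\xi}$, $\rel{d\xi,\eta\,dq}$ and $\rel{m_1,\dots,m_k}$, and we call the last kind algebraic.
\end{defn}

\begin{defn}[Solutions]\label{def: solutions}
    Fix the coefficients. An exact solution assigns to each unknown a smooth $2\pi$-periodic function of $q$ so that all relations hold. An approximate solution of size $Q$ and order $M$ consists of $C^1$ functions $q(t),\xi(t),\dots$ on a compact interval $I$ such that:
    \begin{itemize}
        \item $|q|$ maps $I$ onto $[Q/2,Q]$;
        \item $\int_I|\dot q|\,dt\le Q^{5/3}$, and $|\xi|\le Q^{5/3}$ on $I$ for every unknown $\xi$;
        \item the left side of each algebraic relation has absolute value at most $Q^{-M}$ on $I$, and so does the integral of the left side of each other relation over any subinterval of $I$.
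    \end{itemize}
\end{defn}

An unknown $\kappa$ is called \emph{constant} if the scheme contains $\rel{d\kappa}$. We also allow a longer or nonsquarefree product $\xi_1\cdots\xi_k$ in place of an unknown. This abbreviates a new unknown $Z_k$, together with new unknowns $Z_1,\dots,Z_{k-1}$ and the relations $\rel{Z_1,\xi_1}$ and $\rel{Z_i,Z_{i-1}\xi_i}$ for $2\le i\le k$. These relations say that $Z_k$ is a fixed nonzero multiple of the product.

The scheme $\Sc_P$ is built on the system of Lemma~\ref{lem: normal form}. It has an unknown $E$ and, for $0\le j\le J$, unknowns $S_j,C_j$ and a constant unknown $\lambda_j$. In every relation below, $R,R'$ denote \emph{new} unknowns and $\kappa,\kappa'$ denote \emph{new} constant unknowns. The relations are
\begin{align}
    &\rel{qE,\ q},\label{eq: unit}\\
    &\rel{dS_j,\ C_j\,dq},\quad\rel{dC_j,\ \lambda_jS_j\,dq} &&(0\le j\le J),\label{eq: oscillator}\\
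    &\rel{\lambda_jR,\ E},\quad\rel{S_jR,\ C_jR',\ E} &&(0\le j\le J),\label{eq: nonzero}\\
    &\rel{S_j,\ S_0R} &&(1\le j\le J),\label{eq: divide}\\
    &\rel{S_i,\ \kappa S_jC_0,\ \kappa'C_jS_0} &&\text{for each step},\label{eq: step}\\
    &\textstyle\rel{\prod_{i\in L}C_i,\ \kappa\prod_{j\in L'}C_j,\ S_0^3R} &&\text{for each balance}.\label{eq: balance}
\end{align}
Relation \eqref{eq: unit} is a multiple of $q(E-E_0)=0$, where $E_0\ne0$ is determined by its coefficients.

For Theorem~\ref{thm: universal} we use a larger scheme $\Sc_P^*$, with further unknowns $\sigma,X_0,X_1$ and relations
\begin{gather}
    \rel{\sigma,\ \kappa S_0^2},\qquad\rel{X_0,\ E,\ \sigma},\qquad\rel{X_1,\ E,\ \sigma},\label{eq: mark}\\
    \rel{X_0,\ \kappa C_0^2,\ S_0^3R},\qquad\rel{X_1^3C_0^3C_2,\ \kappa C_1,\ S_0^3R}.\label{eq: mark balance}
\end{gather}
Let $\alpha_i,\beta_i$ be the coefficients of $E,\sigma$ in $\rel{X_i,E,\sigma}$, and put $\rho=\alpha_0\beta_1/(\alpha_1\beta_0)$. A \emph{witness} for $\Sc_P$ is an integer zero of $P$. A witness for $\Sc_P^*$ is an integer zero of $P$ with $a_1=\rho$.

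\subsection{Exact and Approximate Solutions}

\begin{prop}\label{prop: exact}
    Fix any nonzero coefficients for $\Sc_P$ or $\Sc_P^*$. If there is a witness, then there is an exact solution.
\end{prop}

\begin{proof}
    Let $n_0,\dots,n_J$ correspond to the witness under Lemma~\ref{lem: normal form}. Put $E=E_0$ and $S_j=\sin n_jq$. Then \eqref{eq: oscillator} holds with $C_j$ a nonzero multiple of $\cos n_jq$ and $\lambda_j$ a nonzero constant. In \eqref{eq: nonzero}--\eqref{eq: balance}, the new unknowns absorb the coefficients. Thus \eqref{eq: nonzero} can be satisfied because $\lambda_j\neq0$ and $\sin^2+\cos^2=1$, relation \eqref{eq: divide} because $\sin n_jq/\sin q$ is smooth, and \eqref{eq: step} by the addition formula for $\sin(n_j\pm1)q$.

    For \eqref{eq: balance}, put $G(q)=\prod_L\cos n_iq-\prod_{L'}\cos n_jq$. This function is even, and the balance gives $G(0)=G''(0)=0$. Since $n\equiv n^2\pmod 2$, the balance also gives $G(q+\pi)=\pm G(q)$. Hence $G$ vanishes to order at least four on $\pi\Z$, and we take for $R$ a multiple of $G/\sin^3q$.

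    In \eqref{eq: mark}, $\sigma$ can be any multiple of $\sin^2q$. Then $X_i$ is a nonzero multiple of $1-h_i\sin^2q$, where $h_1=\rho h_0$. Choose $\sigma$ so that $h_0=1$. The first relation of \eqref{eq: mark balance} then holds with $R=0$. The second is solved as \eqref{eq: balance} was, because $6\rho+3+n_2^2=n_1^2$ and $3+n_2\equiv n_1\pmod2$.
\end{proof}

\begin{prop}\label{prop: approximate}
    There is an absolute positive integer $M$ with the following property. Fix any $P$ and any nonzero coefficients for $\Sc_P$ or $\Sc_P^*$. If there are approximate solutions of order $M$ and arbitrarily large size, then there is a witness.
\end{prop}

\begin{proof}
    Consider an approximate solution of large size $Q$. We write $A\lesssim B$ if $A\le cB$ with $c$ independent of the solution. The letter $K$ denotes an absolute constant, independent of $P$, $M$ and the coefficients, which may increase from line to line. A quantity is \emph{moderate} if its absolute value is $\lesssim Q^K$, and \emph{nondegenerate} if both it and its reciprocal are moderate. We write $A\approx B$ if $|A-B|\lesssim Q^{K-M}$.

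    The relations have bounded degree, and each estimate below is reached in a bounded number of steps. So $K$ remains absolute, and we may take $M$ large in terms of its final value. An approximate equality can then be multiplied by a moderate quantity or integrated against $dq$, and no nondegenerate quantity is $\approx0$. In particular, the abbreviated relations hold in the sense of $\approx$, each constant unknown may be replaced by its value at the left end $t_0$ of $I$, and $E\approx E_0$.

    \emph{Oscillation.} Fix $j$ and drop it from the notation. Write \eqref{eq: oscillator} as $dS=aC\,dq$ and $dC=b\lambda S\,dq$. Put $\omega=|ab\lambda(t_0)|^{1/2}$ and $Y=(S,\,aC/\omega)^\top$. By \eqref{eq: nonzero}, both $|\lambda|$ and $|S|+|C|$ are $\gtrsim Q^{-5/3}$ on $I$. Therefore
    \begin{equation}\label{eq: bounds}
        Q^{-5/6}\lesssim\omega\lesssim Q^{5/6},\qquad Q^{-5/2}\lesssim|Y|\lesssim Q^{5/2}.
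    \end{equation}
    Moreover,
    \[
        Y(t)=Y(t_0)+\int_{t_0}^tAY\,dq+\varepsilon(t),\qquad A=\omega\begin{bmatrix}0&1\\ \pm1&0\end{bmatrix},\qquad\varepsilon\approx0.
    \]
    The function $\tilde Y=Y-\varepsilon$ satisfies $d\tilde Y=A(\tilde Y+\varepsilon)\,dq$. Hence, whether or not $q$ is monotone,
    \[
        \tilde Y(t)=e^{(q(t)-q(t_*))A}\tilde Y(t_*)+\int_{t_*}^te^{(q(t)-q(\tau))A}A\varepsilon(\tau)\,dq(\tau).
    \]
    On any subinterval on which these exponentials are moderate, it follows that
    \begin{equation}\label{eq: flow}
        Y(t)\approx e^{(q(t)-q(t_*))A}Y(t_*).
    \end{equation}

    Suppose that the sign in $A$ is $+$, so that $A$ is symmetric with eigenvalues $\pm\omega$. By \eqref{eq: bounds}, $12\omega^{-1}\log Q<Q/2$ for large $Q$. Choose a subinterval $I'$ for which $q(I')$ has length $12\omega^{-1}\log Q$, and let $t_*\in I'$ be mapped to the midpoint of $q(I')$. The exponentials have norm at most $Q^{12}$ on $I'$. At one of the two ends of $q(I')$, \eqref{eq: flow} gives $|Y|\gtrsim Q^{6}Q^{-5/2}$, which contradicts \eqref{eq: bounds}.

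    So the sign is $-$, the exponentials are rotations, and \eqref{eq: flow} holds on all of $I$. Restoring the index, we obtain nondegenerate numbers $A_j,B_j$ and phases $\psi_j$ with
    \[
        S_j\approx A_j\sin(\omega_jq+\psi_j),\qquad C_j\approx B_j\cos(\omega_jq+\psi_j).
    \]

    \emph{Integrality.} The angle $\varphi=\omega_0q+\psi_0$ covers an interval of length $\omega_0Q/2\gtrsim Q^{1/6}$. After changing $\psi_0$ by a multiple of $2\pi$, it takes every value in $[-\pi,\pi]$. From now on we consider only times at which $|\varphi|\le\pi$.

    Write $\omega_jq+\psi_j=\nu_j\varphi+\chi_j$, where $\nu_j=\omega_j/\omega_0$ is positive and nondegenerate. At $\varphi=0$ and $\varphi=\pi$ we have $S_0\approx0$, so \eqref{eq: divide} gives $\sin\chi_j\approx0$ and $\sin(\nu_j\pi+\chi_j)\approx0$. Thus $\chi_j\approx k_j\pi$ and $\nu_j\approx n_j$ for integers $k_j,n_j$. Since $\nu_j$ is nondegenerate, $n_j$ is positive and moderate. Changing the signs of $A_j,B_j$ if necessary, we get
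    \[
        S_j\approx A_j\sin n_j\varphi,\qquad C_j\approx B_j\cos n_j\varphi,\qquad n_0=1.
    \]

    \emph{Steps.} Relation \eqref{eq: step} gives numbers $c_+,c_-$ such that, for every $\varphi\in[-\pi,\pi]$,
    \[
        \sin n_i\varphi\approx c_+\sin(n_j+1)\varphi+c_-\sin(n_j-1)\varphi.
    \]
    If $n_i\neq n_j\pm1$, then multiplying by $\sin n_i\varphi$ and integrating over $[-\pi,\pi]$ gives $\pi\approx0$. Hence every step holds.

    \emph{Balances.} Up to a nondegenerate multiplier and an error $\approx0$, each $C_j$ is a function of $\varphi$ of the form
    \begin{equation}\label{eq: taylor}
        1-\tfrac12w\varphi^2+O(Q^K|\varphi|^3),
    \end{equation}
    with $w=n_j^2$. A product of boundedly many such functions has the same form, and the numbers $w$ add. Let $G_1,G_2$ be the functions obtained in this way from the two products in \eqref{eq: balance}. The relation gives a number $c$ with
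    \[
        |G_1(\varphi)-cG_2(\varphi)|\lesssim Q^K|\varphi|^3+Q^{K-M}.
    \]
    Setting $\varphi=0$ shows that $c\approx1$. The difference $\Delta$ between the numbers $w$ of $G_1$ and $G_2$ therefore satisfies $|\Delta|\varphi^2\lesssim Q^K|\varphi|^3+Q^{K-M}$. With $\varphi=Q^{-K-1}$ and $M\ge3K+3$, this gives $|\Delta|\lesssim1/Q$. As $\Delta$ is an integer, it vanishes for large $Q$. So every balance holds, and Lemma~\ref{lem: normal form} gives an integer zero of $P$ with $n_1^2-n_2^2=6a_1+3$.

    \emph{The parameter.} In $\Sc_P^*$, \eqref{eq: mark} shows that $X_i$ is, up to an error $\approx0$, a fixed nonzero multiple of $1-h_i\sin^2\varphi$, where $h_0$ is moderate and $h_1=\rho h_0$. This has the form \eqref{eq: taylor} with $w=2h_i$. The estimate $|\Delta|\lesssim1/Q$ applies to the relations \eqref{eq: mark balance} as well, and gives $|h_0-1|\lesssim1/Q$ and $|h_1-a_1|\lesssim1/Q$. Hence $|\rho-a_1|\lesssim1/Q$. Since $\rho$ is fixed and $a_1$ is an integer, $a_1=\rho$ for large $Q$.
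\end{proof}

\section{Directed Hypergraphs}\label{sec: hypergraphs}

We now build a hypergraph that must solve a given scheme in order to reach distant states. A large excursion of $q$, of amplitude $Q$, incurs costs of order $Q^2$ that have a fixed sign. They can be repaid by a term of order $Q^3$ whose sign is free. Any violation of the scheme is multiplied by $Q^N$ before it is charged, and for large $N$ this charge cannot be repaid.

\subsection{The Hypergraph of a Scheme}

Let $M$ be as in Proposition~\ref{prop: approximate}, and put $N=32(M+4)$. A \emph{line} $z$ consists of three vertices $z,z^{(1)},z^{(2)}$ with $z\leftarrow z^{(1)}$ and $z^{(1)}\leftarrow z^{(2)}$. The line is \emph{free} if $z^{(2)}$ is a driver.

\begin{defn}\label{def: core}
    The hypergraph $\h(\Sc)$ of a scheme $\Sc$ has the following parts.
    \begin{itemize}
        \item Variables: a free line $q$, and a free line $\xi$ for each unknown.
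        \item Powers: with $p_1=q$, for $2\le k\le N$ a free line $c_k$ and a vertex $p_k\leftarrow p_{k-1}q^{(1)},\ c_k$.
        \item Residuals: for each relation $\rel{m_1,\dots,m_k}$ of any of the three kinds, a free line $e$ and a vertex $r\leftarrow m_1,\dots,m_k,\ e$. Here $d\xi$ and $dq$ are read as $\xi^{(1)}$ and $q^{(1)}$.
        \item Sensors: for each vertex $v$ among the $e$'s and $r$'s, a free line $\ell$ and a line $s$ with $s^{(2)}\leftarrow p_Nv,\ \ell$.
        \item Accumulators: with $z_1,\dots,z_\Lambda$ the list of all lines and $y_0=p_3$, vertices $y_i\leftarrow y_{i-1},\ z_iz_i^{(2)}$ for $1\le i\le\Lambda$.
    \end{itemize}
    The vertices other than $y_1,\dots,y_\Lambda$ form the body.
\end{defn}

In a full realization, $z^{(1)}$ and $z^{(2)}$ are nonzero multiples of $\dot z$ and $\ddot z$. Each residual therefore satisfies
\begin{equation}\label{eq: residual}
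    \dot r=F+be,\qquad b\ne0,
\end{equation}
where $F$ is the left side of its relation, with $d/dt$ in place of $d$, for certain nonzero coefficients. We call these the \emph{induced} coefficients of $\Sc$. For an algebraic relation they are the weights themselves. Similarly,
\begin{equation}\label{eq: powers}
    \dot p_k=a_kp_{k-1}\dot q+b_kc_k,\qquad a_kb_k\ne0.
\end{equation}
When all $c_k$ vanish, \eqref{eq: powers} is solved by $p_k=\gamma_kq^k$, where $\gamma_1=1$ and $\gamma_k=a_k\gamma_{k-1}/k\neq0$.

\subsection{Excluding Zero Weights}

A zero weight could switch off a sensor. The next construction prevents this in any hypergraph.

\begin{lemma}\label{lem: full}
    From a hypergraph $\h$ one can compute a hypergraph $\h'$, obtained by adding vertices that do not act on $\h$, such that:
    \begin{enumerate}
        \item[(i)] a full realization of $\h'$ is strongly controllable if its restriction to $\h$ is;
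        \item[(ii)] if a realization of $\h'$ is reachable in bounded time, then its restriction to $\h$ is full and reachable in bounded time.
    \end{enumerate}
\end{lemma}

\begin{proof}
    Consider a nondriver vertex $x$ and one of its tails $m_0$. Let $m_1,\dots,m_k$ be its other tails. For each such pair $(x,m_0)$, add a separate block with drivers $w_0,\dots,w_k$ and vertices
    \[
        W\leftarrow w_0,\qquad \eta_0\leftarrow xw_0,\qquad \mu_j\leftarrow m_j,\ w_j,\qquad \eta_j\leftarrow\mu_jw_0,\qquad \zeta_j\leftarrow Ww_j\qquad(1\le j\le k).
    \]
    If a driver or a vertex with a single tail has weight zero, then its coordinate is constant. In both (i) and (ii) these weights are therefore nonzero. After rescaling $W$, the $\eta_j$ and the $\zeta_j$, the weights of these vertices are $1$. Write $\dot x=\sum_{j\ge0}a_jm_j$ and $\dot\mu_j=b_jm_j+b_j'w_j$.

    (ii) Reachability passes to the restriction by projection. Put
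    \[
        H_0=xW-\eta_0,\qquad H_j=\mu_jW-\eta_j-b'_j\zeta_j.
    \]
    Then $\dot H_0=W\sum_{j\ge0}a_jm_j$ and $\dot H_j=b_jWm_j$. If some $b_j$ is zero, then $H_j$ is conserved. If no $b_j$ is zero and $a_0=0$, then $H_0-\sum_{j\ge1}(a_j/b_j)H_j$ is conserved. A nonconstant conserved polynomial contradicts reachability, so $a_0\neq0$.

    (i) Let the initial state, the final state and a time bound be given. Steer $\h$ between its endpoints, on an interval $[0,T]$ within the bound, through finitely many points on which the monomials of degree at most two are linearly independent. In each block, $m_0,\dots,m_k$ are then linearly independent functions of time. The blocks do not interact, so we treat one of them.

    For $j\ge1$, the smooth functions $w_j$ that have the required end values and bring $\mu_j$ to its target form an infinite-dimensional affine space. Choose them so that $m_0,\dots,m_k,w_1,\dots,w_k$ are linearly independent. The final values of $W,\eta_0,\eta_j,\zeta_j$ are now constants plus the integrals of $w_0$ against
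    \[
        1,\qquad x(t),\qquad\mu_j(t),\qquad\int_t^Tw_j.
    \]
    These $2k+2$ functions are linearly independent, because the derivatives $\sum a_jm_j$, $b_jm_j+b'_jw_j$ and $-w_j$ of all but the first are linearly independent. Start from any smooth $w_0$ with the required end values. By adding an element of $C_c^\infty(0,T)$, we can give the integrals any values.
\end{proof}

\subsection{Merging Drivers}

Let $d_1,d_2$ be drivers of $\h$. Form $\h'$ by removing their inputs, adding a driver $v$ and vertices $x_1,x_2,x_3$, and setting
\begin{equation}\label{eq: merge}
    x_1\leftarrow v,\qquad x_2\leftarrow vx_1,\ x_3,\qquad x_3\leftarrow x_1x_2,\qquad d_1\leftarrow x_1,\qquad d_2\leftarrow x_2.
\end{equation}
A realization of $\h'$ restricts to a realization of $\h$, in which $d_1,d_2$ are given input weight $1$.

\begin{lemma}\label{lem: merge}
    A full realization of $\h'$ is strongly controllable if its restriction is. If any realization of $\h'$ is reachable in bounded time, then so is its restriction.
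\end{lemma}

\begin{proof}
    A trajectory of $\h'$ projects to a trajectory of the restriction, with inputs $\dot d_1,\dot d_2$ at $d_1,d_2$. This proves the second statement.

    For the first we use the saturation method of \citet{jk}. Let $\fv$ be the drift of $\h'$. Write $\xv\rightsquigarrow\xv'$ if $\xv'\in\overline{\A_T(\xv)}$ for all $T>0$. This relation is closed in $\xv'$, and it is transitive by continuous dependence on initial states. Call a complete vector field $X$, with flow $\phi_s$, \emph{fast} if $\xv\rightsquigarrow\phi_s(\xv)$ for all $\xv$ and all $s\in\R$.

    Suppose that $X$ is fast and that the pullback $\phi_s^*\fv$ is a polynomial in $s$ of odd degree $k$, with complete leading coefficient $Y=\operatorname{ad}_X^k\fv/k!$. Then $Y$ is fast. Indeed, if $|s|\to\infty$ with $s$ of the same sign as $\tau$, then $\tau s^{-k}$ decreases to $0$, and pointwise
    \[
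        \phi_{-s}\circ e^{\tau s^{-k}\fv}\circ\phi_s=e^{\tau s^{-k}\phi_s^*\fv}\longrightarrow e^{\tau Y}.
    \]

    Let $a_1,\dots,a_6$ be the weights in \eqref{eq: merge}, in order. Large inputs show that $\partial_v$ is fast. By the rule just proved, so is $X=a_1\partial_{x_1}+a_2x_1\partial_{x_2}$, whose flow is
    \[
        (x_1,x_2)\mapsto\bigl(x_1+a_1s,\ x_2+a_2x_1s+\tfrac12a_1a_2s^2\bigr).
    \]
    The pullback of $\fv$ by this flow is cubic in $s$, with leading coefficient $\frac12a_1^2a_2a_4\partial_{x_3}$. Thus $\partial_{x_3}$ is fast, and the rule applied to $\partial_{x_3}$ shows that $\partial_{x_2}$ is fast. Composing the flows of $X$ and $\partial_{x_2}$ shows that $\partial_{x_1}$ is fast. The rule applied to $\partial_{x_1}$ and $\partial_{x_2}$ gives the fast fields
    \[
        a_2v\partial_{x_2}+a_4x_2\partial_{x_3}+a_5\partial_{d_1},\qquad a_4x_1\partial_{x_3}+a_6\partial_{d_2}.
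    \]
    Their effect on $x_2,x_3$ can be undone, so $\partial_{d_1}$ and $\partial_{d_2}$ are fast.

    When $v=x_1=x_2=x_3=0$ and the input at $v$ is zero, $d_1$ and $d_2$ stay constant. Hence $\h'$ can follow, with arbitrary accuracy, any trajectory of the restriction, by approximating $d_1,d_2$ with step functions. Since the restriction is strongly controllable, every set $\A_T(\xv)$ of $\h'$ is dense.

    To pass to exact controllability, let $\mathcal M$ be the module over the polynomials generated by the Lie algebra of $\h'$. It is closed under brackets. The computations above show that it contains the coordinate fields of $v,x_1,x_2,x_3,d_1,d_2$. It therefore contains the drift and the input fields of the restriction, and their brackets. A controllable analytic system has a Lie algebra of full rank at every point \citep{sj}. Applying this to the restriction, we see that $\mathcal M$, and hence the Lie algebra of $\h'$, has full rank everywhere. Under this rank condition, the states that can reach a given target in time at most $T$ form a set with nonempty interior \citep{krener}. That set meets the dense set $\A_T(\xv)$, so the target lies in $\A_{2T}(\xv)$.
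\end{proof}

\section{Structural Controllability of Nonhomogeneous Polysystems}\label{sec: main}

We show that an exact solution of $\Sc$ is sufficient for strong controllability of $\h(\Sc)$, and that approximate solutions are necessary. Throughout the next two subsections we fix a full realization of $\h(\Sc)$ and give $\Sc$ the induced coefficients.

\subsection{Sufficient}

\begin{prop}\label{prop: sufficient}
    If $\Sc$ has an exact solution, then the realization is strongly controllable.
\end{prop}

\begin{proof}
    Fix $T>0$. The accumulators do not act on the body, and we first show that the body can be steered between any two states in time $T$. Choose arbitrary smooth functions of time for $p_1,\dots,p_N$, the unknowns $\xi$, the residuals $r$ and the sensor vertices $s$. Then \eqref{eq: powers} determines the $c_k$, equation \eqref{eq: residual} determines the $e$'s, and the sensor equations determine the $\ell$'s. Differentiation gives the remaining vertices of the lines and the inputs. The result is a trajectory of the body whose state at time $t$ depends only on the germs of the chosen functions at $t$. To join two given states, let the chosen functions agree near $0$ and near $T$ with the zero-input trajectories through those states.

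    Next we construct loops of the body that move $\yv=(y_1,\dots,y_\Lambda)$ arbitrarily. Let $\bar\xi$ denote the functions of the exact solution. For $g\in C_c^\infty(0,T)$, set
    \[
        q=g,\qquad p_k=\gamma_kg^k,\qquad\xi=\bar\xi(g),\qquad c_k=e=r=s=\ell=0.
    \]
    Every $F$ vanishes, so this is a trajectory of the body. It starts and ends at a state $\xv_*$ that does not depend on $g$.

    Choose nonzero functions $g_1,\dots,g_\Lambda\ge0$ in $C_c^\infty(0,T)$ supported in disjoint intervals. For $\theta\in\R^\Lambda$, take $g=\sum_j\theta_j^{1/3}g_j$. Then $p_3=\gamma_3\sum_j\theta_jg_j^3$. The functions $\bar\xi$ are smooth and periodic, so every product $z_iz_i^{(2)}$ is $O(1+|\theta|^{2/3})$. The accumulators form a chain of integrators driven by $p_3$ and these products. For fixed $\yv(0)$, therefore,
    \[
        \yv(T)=G\theta+\Phi(\theta),\qquad G_{ij}=k_i\int_0^T(T-t)^{i-1}g_j(t)^3\,dt,
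    \]
    where $k_i\ne0$ and $\Phi$ is continuous with $|\Phi(\theta)|=O(1+|\theta|^{2/3})$.

    Up to a nonzero factor, $\det G$ is the integral of a Vandermonde determinant against $\prod_jg_j(t_j)^3$. The Vandermonde determinant has a constant nonzero sign on the product of the supports, so $G$ is invertible. For any target $\yv^*$, the map $\theta\mapsto G^{-1}(\yv^*-\Phi(\theta))$ sends a large closed ball into itself. Brouwer's theorem gives a $\theta$ with $\yv(T)=\yv^*$.

    To join two states of the whole system, steer the body to $\xv_*$, run one loop, and steer the body to its target. Fix the first and last legs in advance. The last leg acts on $\yv$ by an invertible affine map, so the loop can be chosen to make $\yv$ arrive at its target too. The total time is $3T$.
\end{proof}

\subsection{Necessary}

\begin{prop}\label{prop: necessary}
    If the realization is reachable in bounded time, then $\Sc$ has approximate solutions of order $M$ and arbitrarily large size.
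\end{prop}

\begin{proof}
    Let $\A_T(0)=\R^n$. Take a trajectory of duration at most $T$ from the origin to a state at which $q$ is large and all other coordinates are zero. Let $Q$ be the maximum of $|q|$ along it, which can be made arbitrarily large. Norms are taken over the duration of the trajectory, and the constants in $\lesssim$ depend only on the realization and on $T$.

    \emph{The accumulators bound all lines.} We have $\dot y_i=\alpha z_i\ddot z_i+\beta y_{i-1}$, with nonzero $\alpha,\beta$ depending on $i$. The function $\tilde y_i=y_i-\alpha z_i\dot z_i$ vanishes at both ends of the trajectory and satisfies
    \[
        \frac{d}{dt}\tilde y_i=-\alpha\dot z_i^2+\beta y_{i-1}.
    \]
    Integrating over the whole trajectory gives $\|\dot z_i\|_2^2\lesssim\|y_{i-1}\|_1$. Integrating up to an arbitrary time then gives $\|\tilde y_i\|_\infty\lesssim\|y_{i-1}\|_1$. Since $z_i$ starts at zero, $\|z_i\|_\infty\lesssim\|\dot z_i\|_2$, and so $\|z_i\dot z_i\|_1\lesssim\|\dot z_i\|_2^2$. Hence $\|y_i\|_1\lesssim\|y_{i-1}\|_1$. By induction,
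    \begin{equation}\label{eq: budget}
        \Pi:=\sum_i\|\dot z_i\|_2^2\lesssim\|p_3\|_\infty.
    \end{equation}

    Put $\delta_k=p_k-\gamma_kq^k$. By \eqref{eq: powers}, $\dot\delta_k=a_k\delta_{k-1}\dot q+b_kc_k$, with $\delta_1=0$ and $\delta_k(0)=0$. The solution is
    \[
        \delta_k(t)=\sum_{j=2}^k\frac{b_ja_{j+1}\cdots a_k}{(k-j)!}\int_0^t\bigl(q(t)-q(\tau)\bigr)^{k-j}c_j(\tau)\,d\tau.
    \]
    Each $c_j$ is a line, so $\|\delta_k\|_\infty\lesssim Q^{k-2}\Pi^{1/2}$. Now \eqref{eq: budget} gives $\Pi\lesssim Q^3+Q\Pi^{1/2}$, and therefore $\Pi\lesssim Q^3$. Thus, for every line $z$,
    \begin{equation}\label{eq: lines}
        \|z\|_\infty+\|\dot z\|_2\lesssim Q^{3/2},\qquad\text{and}\qquad\|p_N-\gamma_Nq^N\|_\infty\lesssim Q^{N-1/2}.
    \end{equation}

    Let $t_1$ be the first time at which $|q|=Q$, let $t_0$ be the last earlier time at which $|q|=Q/2$, and put $I=[t_0,t_1]$. For large $Q$, the first two conditions of Definition~\ref{def: solutions} hold on $I$, and $|p_N|\gtrsim Q^N$ there. From $Q/2\le|I|^{1/2}\|\dot q\|_2$ we get $|I|\gtrsim1/Q$.

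    \emph{The sensors enforce the relations.} Let $v$ be one of the $e$'s or $r$'s. By \eqref{eq: residual} and \eqref{eq: lines}, $\|\dot v\|_2\lesssim Q^3$. Its sensor satisfies $d^3s/dt^3=\alpha p_Nv+\beta\ell$ for certain nonzero $\alpha,\beta$. Subtracting from $s$ the threefold integral of $\beta\ell$ from time $0$, we obtain a function $\tilde s$ with
    \[
        \frac{d^3\tilde s}{dt^3}=\alpha p_Nv,\qquad\|\tilde s\|_\infty\lesssim Q^{3/2}.
    \]
    Put $h=Q^{-N/4}$, so that $3h\le|I|$ for large $Q$. By the mean value theorem for third differences, every subinterval of $I$ of length $3h$ contains a point at which $|\alpha p_Nv|\le8h^{-3}\|\tilde s\|_\infty$. On that subinterval, $v$ varies by at most $(3h)^{1/2}\|\dot v\|_2$. Hence, on all of $I$,
    \[
        |v|\lesssim Q^{3/2-N}h^{-3}+Q^3h^{1/2}\lesssim Q^{3-N/8}.
    \]
    This applies to both $r$ and $e$, so \eqref{eq: residual} gives
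    \[
        \Bigl|\int_{I'}F\,dt\Bigr|\lesssim Q^{3-N/8}\qquad\text{for every subinterval }I'\subseteq I.
    \]

    If the relation is algebraic, then \eqref{eq: lines} also gives $\|\dot F\|_2\lesssim Q^3$. On a subinterval of length $Q^{-N/16}$, the mean of $F$ is $O(Q^{3-N/16})$, and $F$ varies by $O(Q^{3-N/32})$. Such subintervals cover $I$ for large $Q$. So all errors in Definition~\ref{def: solutions} are $\lesssim Q^{3-N/32}=Q^{-M-1}$, and they are at most $Q^{-M}$ for large $Q$.
\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
    Start with $\h(\Sc_P)$, apply Lemma~\ref{lem: full}, and then merge drivers by \eqref{eq: merge} until one remains. Call the result $\h_P$. Since $N$ is an absolute constant, $\h_P$ is computable from $P$. Its tails have sizes one and two. In all three constructions, the first listed tails make every vertex accessible. The last listed tails are distinct for distinct vertices, so there is no dilation.

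    Suppose that $P$ has an integer zero, and take a full realization of $\h_P$. Its restriction to $\h(\Sc_P)$ is strongly controllable by Propositions~\ref{prop: exact} and~\ref{prop: sufficient}. By Lemmas~\ref{lem: full} and~\ref{lem: merge}, so is the realization itself.

    Conversely, suppose that some realization of $\h_P$ is reachable in bounded time. By Lemmas~\ref{lem: merge} and~\ref{lem: full}, its restriction to $\h(\Sc_P)$ is full and reachable in bounded time. By Propositions~\ref{prop: necessary} and~\ref{prop: approximate}, $P$ has an integer zero. Undecidability now follows from Theorem~\ref{thm: dprm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: universal}]
    By Theorem~\ref{thm: dprm}, choose $P$ so that $D$ is the set of first coordinates of its integer zeros. Repeat the construction with $\Sc_P^*$ in place of $\Sc_P$. The induced coefficients $\alpha_i,\beta_i$ are the weights of the tails $E,\sigma$ at the residual of $\rel{X_i,E,\sigma}$. The same two arguments show that a full realization is strongly controllable if and only if $\Sc_P^*$ has a witness, which means $\rho\in D$.
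\end{proof}

\section{Limits on Tests for Structural Controllability}\label{sec: tests}

Inaccessible vertices and dilations are finite certificates of uncontrollability that an algorithm can check. One might hope to treat general polysystems by adding further obstructions of this kind. No effective list of them is complete.

\begin{corol}\label{cor: tests}
    Among hypergraphs with one driver and tails of sizes one and two, consider any one of the following properties:
    \begin{itemize}
        \item some realization is strongly controllable;
        \item some full realization is strongly controllable;
        \item almost every realization is strongly controllable;
        \item every full realization is strongly controllable.
    \end{itemize}
    The set of hypergraphs that lack the property is not recursively enumerable. The same holds if strong controllability is replaced by reachability in bounded time, or by controllability within a prescribed time.
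\end{corol}

\begin{proof}
    By Theorem~\ref{thm: main}, in each case $\h_P$ lacks the property exactly when $P$ has no integer zero. Apply Theorem~\ref{thm: dprm}.
\end{proof}

The last property in the list is the analogue of strong structural controllability in the sense of \citet{mayeda}. The selection of a minimum set of driver nodes is affected in the same way.

\begin{corol}
    Given the pattern of a vector field with linear and quadratic terms, no algorithm computes the least number of vertices that must receive their own inputs for some realization to be strongly controllable.
\end{corol}

\begin{proof}
    Remove the input from $\h_P$. The former driver has no tails, so it must be among the chosen vertices. The minimum is therefore one exactly when $P$ has an integer zero.
\end{proof}

Two restrictions of our results should be kept in mind. First, the proof of Proposition~\ref{prop: necessary} uses a bound on the time, so we make no claim about controllability when the transfer time is unrestricted. Second, the construction mixes linear and quadratic terms. It does not conflict with the positive results for homogeneous systems of odd degree, and it leaves open whether structural controllability is decidable for homogeneous systems of even degree.

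\begin{thebibliography}{99}

\bibitem[Beauchard and Marbach(2018)]{bm}
K.~Beauchard and F.~Marbach.
Quadratic obstructions to small-time local controllability for scalar-input systems.
\emph{Journal of Differential Equations}, 264(5):3704--3774, 2018.

\bibitem[Blondel and Tsitsiklis(2000)]{bt}
V.~D. Blondel and J.~N. Tsitsiklis.
A survey of computational complexity results in systems and control.
\emph{Automatica}, 36(9):1249--1274, 2000.

\bibitem[Chen et~al.(2021)]{chen}
C.~Chen, A.~Surana, A.~Bloch, and I.~Rajapakse.
Controllability of hypergraphs.
\emph{IEEE Transactions on Network Science and Engineering}, 8(2):1646--1657, 2021.

\bibitem[Davis(1973)]{davis}
M.~Davis.
Hilbert's tenth problem is unsolvable.
\emph{American Mathematical Monthly}, 80(3):233--269, 1973.

\bibitem[Delabays et~al.(2025)]{delabays}
R.~Delabays, C.~Chen, F.~D\"orfler, Y.~Zhang, and G.~De~Pasquale.
From inference to control: Structure-guided control of hypergraph dynamics.
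arXiv:2511.08647, 2025 (revised version).

\bibitem[Denef(1978)]{denef}
J.~Denef.
The Diophantine problem for polynomial rings and fields of rational functions.
\emph{Transactions of the American Mathematical Society}, 242:391--399, 1978.

\bibitem[Denef and Lipshitz(1989)]{dl}
J.~Denef and L.~Lipshitz.
Decision problems for differential equations.
\emph{Journal of Symbolic Logic}, 54(3):941--950, 1989.

\bibitem[Jurdjevic and Kupka(1985)]{jk}
V.~Jurdjevic and I.~Kupka.
Polynomial control systems.
\emph{Mathematische Annalen}, 272(3):361--368, 1985.

\bibitem[Kawski(1990)]{kawski}
M.~Kawski.
The complexity of deciding controllability.
\emph{Systems \& Control Letters}, 15(1):9--14, 1990.

\bibitem[Krener(1974)]{krener}
A.~J. Krener.
A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems.
\emph{SIAM Journal on Control}, 12(1):43--52, 1974.

\bibitem[Lin(1974)]{lin}
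C.-T. Lin.
Structural controllability.
\emph{IEEE Transactions on Automatic Control}, 19(3):201--208, 1974.

\bibitem[Matiyasevich(1970)]{matiyasevich}
Yu.~V. Matiyasevich.
Enumerable sets are Diophantine.
\emph{Doklady Akademii Nauk SSSR}, 191:279--282, 1970.

\bibitem[Mayeda and Yamada(1979)]{mayeda}
H.~Mayeda and T.~Yamada.
Strong structural controllability.
\emph{SIAM Journal on Control and Optimization}, 17(1):123--138, 1979.

\bibitem[Mn\"ev(1988)]{mnev}
N.~E. Mn\"ev.
The universality theorems on the classification problem of configuration varieties and convex polytopes varieties.
In \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Mathematics 1346, pages 527--543. Springer, 1988.

\bibitem[Pickard(2023)]{pickard}
J.~Pickard.
Structural controllability of polysystems via directed hypergraph representation.
arXiv:2310.09964, 2023.

\bibitem[Pickard et~al.(2026)]{pmyc}
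J.~Pickard, X.~Mao, S.~Yang, and C.~Chen.
Structural controllability of large-scale hypergraphs.
arXiv:2603.19955, 2026.

\bibitem[Richardson(1968)]{richardson}
D.~Richardson.
Some undecidable problems involving elementary functions of a real variable.
\emph{Journal of Symbolic Logic}, 33(4):514--520, 1968.

\bibitem[Shields and Pearson(1976)]{shields}
R.~Shields and J.~Pearson.
Structural controllability of multiinput linear systems.
\emph{IEEE Transactions on Automatic Control}, 21(2):203--212, 1976.

\bibitem[Sontag(1988)]{sontag}
E.~D. Sontag.
Controllability is harder to decide than accessibility.
\emph{SIAM Journal on Control and Optimization}, 26(5):1106--1118, 1988.

\bibitem[Sussmann(1983)]{sussmann}
H.~J. Sussmann.
Lie brackets and local controllability: A sufficient condition for scalar-input systems.
\emph{SIAM Journal on Control and Optimization}, 21(5):686--713, 1983.

\bibitem[Sussmann and Jurdjevic(1972)]{sj}
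H.~J. Sussmann and V.~Jurdjevic.
Controllability of nonlinear systems.
\emph{Journal of Differential Equations}, 12(1):95--116, 1972.

\end{thebibliography}

\end{document}
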